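\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Minimax Regret of Online Data Collection\\ for Two-Sample Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who sequentially chooses among data sources can match the asymptotic variance of an oracle who knows the best allocation. However, this guarantee does not say how closely the oracle can be approached at a horizon $T$. We answer this question, with the exact leading constant, for the Gaussian two-sample model with $k$ instruments. For $2\le k=o(T)$, the minimax regret over all policies and estimators is asymptotic to the top eigenvalue of an explicit one-dimensional Schr\"odinger operator. This eigenvalue behaves like $(k-1)^2\log^2(T/k^3)/(16T)$ when $k\ll T^{1/3}$, and like $2\sqrt{k/T}$ when $k\gg T^{1/3}$. The obstruction lies near a null effect, where the oracle collects too little exposure data to learn how the instruments should be combined. We attain the lower bound with a simple stopping rule and a slightly biased estimator. Every explore-then-commit policy has regret at least of order $T^{-1/3}$, whichever estimator it uses.
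\end{abstract}

\section{Introduction}

In a two-sample instrumental variable (IV) study, one dataset relates the instruments to an exposure and another relates them to an outcome. A practitioner with a fixed budget must decide how much of each to collect. The best split depends on the causal effect being estimated, so it is natural to learn the split while collecting the data.

Gupta, Lipton, and Childers \cite{GLC24} formalize such decisions as \emph{Online Moment Selection} (OMS), with two-sample IV as their first example. They prove that Explore-then-Commit (ETC) and Explore-then-Greedy have zero asymptotic regret relative to an oracle allocation. They also point out two limitations: the guarantee is pointwise in the parameter, and it is too coarse to rank policies. This leaves open how small the regret can be made uniformly, and whether anything is lost by committing.

In this work, we settle both questions for the Gaussian two-sample model with $k\ge2$ instruments (Section~\ref{sec:setup}). We measure regret by $T$ times the mean squared error (MSE), minus the oracle variance. The minimax regret satisfies
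\[
R^*(T,k)\sim
\begin{cases}
\dfrac{(k-1)^2}{16\,T}\log^2\dfrac{T}{k^3}, & 2\le k\ll T^{1/3},\\[2ex]
2\sqrt{k/T}, & T^{1/3}\ll k\ll T,
\end{cases}
\]
and a single eigenvalue formula covers both regimes and the transition between them.

The lower bound (Section~\ref{sec:lower}) allows fully sequential policies and arbitrary estimators. It shows that regret $O(1/T)$, the usual size of a second-order term, is impossible already with two instruments. This happens although the instruments are strong, the noise variances are known, and the oracle allocation is unique. The cause is the direction of the first stage. It is an orthogonal nuisance parameter, so the oracle spends nothing on it. When the effect is small, the oracle has no other reason to query the only source that measures this direction well.

The same argument shows that ETC has regret at least of order $T^{-1/3}$ (Section~\ref{sec:etc}). For fixed $k$, committing therefore costs a factor of at least order $T^{2/3}/\log^2T$. Finally, we give a policy and an estimator that attain the lower bound (Section~\ref{sec:upper}).

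\section{Related Work}

OMS was introduced in \cite{GLC21} and extended to semiparametric models in \cite{GLC24}. Mareis \cite{Mar} optimizes an asymptotic variance over complete and partial IV samples. Armstrong \cite{Arm} proves first-order efficiency bounds for adaptive designs. Li and Simchi-Levi \cite{LS} also obtain a second-order rate, sharp up to logarithms, for linear functionals of outcome means with assignment probabilities bounded away from zero. Our target is nonlinear, and our regret comes from parameters at which an optimal share tends to zero.

Regret bounds are available for stratified sampling, optimal design, and multi-group mean estimation \cite{CM,FPVP,ACE}. There the agent has to learn the noise variances, which we take as known. Sequential allocation for products and polynomials of means has been studied under a fixed prior \cite{Rek,HS}. To our knowledge, neither the order nor the constant of $R^*(T,k)$ was known.

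Our model is the summary-data model of Mendelian randomization \cite{Zhao}. The extra variance caused by many instruments is well understood for given sample sizes \cite{Bek,Zhao,YSK}, and our base estimator is the debiased ratio of Ye, Shao, and Kang \cite{YSK}. Averaging the first-stage direction over a sphere is the invariance argument used by Chamberlain \cite{Cha}.

The link between second-order minimax risk and a principal eigenvalue is due to Levit \cite{Lev} and Bickel \cite{Bic}, for a given sample. So is the idea of shrinking along the logarithmic derivative of the eigenfunction. Our lower bound builds on the van Trees inequality \cite{GL} and on Elfving's duality for optimal designs \cite{Elf}. The squared logarithm in the ground-state energy of a truncated one-dimensional Coulomb potential was found by Loudon \cite{Lou}. Our contribution is to show that online data collection produces such a potential, and that no sequential policy can reduce it.

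\section{Online Moment Selection with $k$ Instruments}\label{sec:setup}

\subsection{Setup}

There are two data sources of equal cost. The \emph{exposure} and \emph{outcome} sources return independent samples
\[
X\sim\N(\alpha,I_k)\qquad\text{and}\qquad Y\sim\N(\beta\alpha,I_k),
\]
respectively. The target is the causal effect $\beta$, and
\[
\theta=(\beta,\alpha)\in\Theta:=\{|\beta|\le1,\ 1\le\|\alpha\|\le2\}.
\]
This is Example~1 of \cite{GLC24} with $k$ instruments and Gaussian reduced-form errors of unit variance, where a query returns the regression coefficients from a block of units with orthonormal instruments. The moment functions are $X-\alpha$ and $Y-\beta\alpha$.

A policy $\pi$ makes $T$ queries. Each may depend on the past data and on independent randomization. A fixed policy that gives a share $\kappa$ to the exposure source has asymptotic variance $\{1/(1-\kappa)+\beta^2/\kappa\}/\|\alpha\|^2$ for fixed $k$. The oracle share and the oracle variance (extended by continuity to $\beta=0$) are therefore
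\[
\kappa^*=\frac{|\beta|}{1+|\beta|},\qquad V_*(\theta)=\frac{(1+|\beta|)^2}{\|\alpha\|^2}.
\]

\paragraph{Notation.}
We write $s=\|\alpha\|$, $u=\alpha/s$, and $r=\beta s$, so the two means are $su$ and $ru$. Limits are taken as $T\to\infty$, and $k$ may depend on $T$. We use $c,C$ for positive absolute constants, with subscripts for any other dependence. Let $L=(k+\log^{3/2}T)^{1/2}$, $a=\max(k-1,1)/T$, and
\begin{equation}\label{eq:UB}
\varrho(x)=\sqrt{x^2+a},\qquad U(x)=2(\varrho(x)-|x|),\qquad B(x)=\frac{a}{\sqrt T\,\varrho(x)^2}.
\end{equation}
We often use that $a/\varrho\le U\le2a/\varrho$, $\sqrt T\varrho\ge1$, and $a/(T\varrho^3)\le B$. For a bounded function $W$, let
\[
\mu[W]=\sup\Big\{\int W\psi^2-\frac4T\int(\psi')^2:\ \psi\in H^1(\mathbb R),\ \int\psi^2=1\Big\},\qquad \mu:=\mu[U].
\]
Thus $\mu$ is the top eigenvalue of $(4/T)\partial_x^2+U$.

\subsection{Minimax Regret}

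The regret in \cite{GLC24} uses the MSE of a limiting distribution. We use the MSE at horizon $T$.

\begin{definition}[Regret]
For a policy $\pi$ and an estimator $\widehat\beta$, let
\[
R_T(\pi,\widehat\beta;\theta)=T\,\E_\theta(\widehat\beta-\beta)^2-V_*(\theta),\qquad
R^*(T,k)=\inf_{\pi,\widehat\beta}\ \sup_{\theta\in\Theta}R_T(\pi,\widehat\beta;\theta).
\]
\end{definition}

\begin{theorem}[Minimax regret]\label{thm:main}
Suppose that $2\le k=o(T)$. Then
\[
R^*(T,k)\sim\mu=T^{-1/3}F\Big(\frac{k-1}{T^{1/3}}\Big),
\]
where
\[
F(\lambda)=\sup_{\int\psi^2=1}\int\Big\{2\big(\sqrt{x^2+\lambda}-|x|\big)\psi^2-4(\psi')^2\Big\}\,dx .
\]
In particular, (a) if $k=o(T^{1/3})$, then $R^*(T,k)\sim(k-1)^2\log^2(T/k^3)/(16T)$; and (b) if $k/T^{1/3}\to\infty$, then $R^*(T,k)\sim2\sqrt{k/T}$.

For a single instrument, $-C/T\le R^*(T,1)\le o(\log^2T/T)$. Hence, for every fixed $k\ge1$,
\[
\lim_{T\to\infty}\frac{T\,R^*(T,k)}{\log^2T}=\frac{(k-1)^2}{16}.
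\]
\end{theorem}

The theorem follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below and the asymptotics of $F$ (Lemma~\ref{lem:eig} in Appendix~\ref{app:eig}).

Informally, it can be understood as follows. Take $s=1$ and $\beta$ small. With $n$ exposure samples and $m=T-n$ outcome samples, the attainable variance is about $1/m+\beta^2/n+(k-1)/(mn)$. The last term is the cost of not knowing $u$. Optimizing over $n$ leaves the regret $U(\beta)$. Shifting the estimate by $-h(\widehat\beta)/T$ changes this to $U+(h^2-2h')/T$, which equals $U+4\psi''/(T\psi)$ when $h=-2\psi'/\psi$. The best shift makes the regret constant, and the constant is $\mu$. The logarithm appears because $U(x)\approx a/|x|$ away from the origin.

\begin{remark}
$R^*(T,k)$ is non-decreasing in $k$, since the agent can append coordinates of pure noise. Applying Theorem~\ref{thm:main}(b) with $k/T\to0$ arbitrarily slowly shows that $R^*(T,k)\to0$ if and only if $k=o(T)$.
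\end{remark}

\section{Lower Bounds}

\subsection{All Policies and Estimators}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
If $2\le k=o(T)$, then $R^*(T,k)\ge(1-o(1))\mu$. Moreover, $R^*(T,1)\ge-C/T$.
\end{theorem}

The proof is deferred to Appendix~\ref{app:lower}. The difficulty is that the information lost to the unknown $u$ is random, and the agent can see much of it and adjust $n$ in response. We therefore apply the van Trees inequality to the posterior, in a direction that depends on the realized $n$. This charges the agent for each realized departure from the right allocation.

\begin{remark}
The prior in the proof has no atom at $\beta=0$. The bound therefore holds over the parameters with $\beta\ne0$, where the oracle allocation is unique and interior, as the asymptotic theory of \cite{GLC24} requires in this model.
\end{remark}

\subsection{Explore-then-Commit}\label{sec:etc}

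By an \emph{ETC policy} we mean any policy that takes a pre-specified number $n_e$ of samples from each source and then fixes the final sample sizes as a possibly randomized function of these data. This includes OMS-ETC of \cite{GLC24} with any exploration fraction.

\begin{theorem}[ETC regret]\label{thm:etc}
For $T\ge C$, every $k\ge1$, every ETC policy $\pi$, and every estimator $\widehat\beta$, we have $\sup_{\theta\in\Theta}R_T(\pi,\widehat\beta;\theta)\ge c\,T^{-1/3}$.
\end{theorem}

See Appendix~\ref{app:etc} for the proof. By Theorem~\ref{thm:main}, ETC misses the minimax rate whenever $k=o(T^{1/3})$.

\section{An Optimal Data Collection Policy}\label{sec:upper}

Our policy takes most of the outcome samples first. It then queries the exposure source until the two running sums are predicted to end with equal length. For a tuning parameter $\delta\in(0,1/10)$, the policy $\pi_\delta$ is as follows.

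\begin{enumerate}
\item Take $\ell=\lceil4L^2/\delta^2\rceil$ outcome samples. Record the norm $\widehat r$ of their mean and discard them. Let $T'=T-\ell$.
\item Take $m_1=\lceil T'/(1+\widehat r+2\delta)\rceil$ outcome samples, with mean $\bar Y_1$. Let $\rho=(\|\bar Y_1\|^2+1/T')^{1/2}$.
\item Take exposure samples, with partial sums $S_j$, and let $A_j=\|S_j\|^2-kj$. Stop at the first $n$ such that $A_n\ge\rho^2(T'-n)^2$ or $n=T'-m_1$.
\item Spend the remaining budget on the outcome source.
\end{enumerate}
Let $\bar Y$ be the mean of the samples from Steps 2 and 4. The base estimator $\widehat\beta$ is $n\ip{\bar Y}{S_n}/A_n$, clipped to $[-2,2]$. The proofs for this section are in Appendix~\ref{app:upper}.

\begin{proposition}[Risk expansion]\label{prop:exp}
Suppose that $1\le k=o(T)$ and fix $\delta$. Let $\Delta=\widehat\beta-\beta$ and $\bar V=T\,\E\Delta^2$. Under $\pi_\delta$, for large $T$ and uniformly over $\Theta$,
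\[
s^2(\bar V-V_*)\le\big(\mathbf 1_{k\ge2}+C\sqrt\delta\big)U(\beta)+CB(\beta)+C_\delta L^2/T.
\]
Moreover, $\bar V=V_*+o(1)$, $|\E\Delta|\le CL/T$, and $\E\Delta^4\le C/T^2$.
\end{proposition}

This bound has order $\sqrt{k/T}$ at $\beta=0$. We flatten it by shrinking towards zero. For $\epsilon,M>0$, let $\psi>0$ attain $\mu[W]$ for $W=(\mathbf 1_{k\ge2}+\epsilon)U+MB$, and define
\[
\widetilde\beta=\widehat\beta+\frac2T\,\frac{\psi'(\widehat\beta)}{\psi(\widehat\beta)}.
\]
The shift is $o(T^{-1/2})$, so it leaves the limiting distribution unchanged.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $1\le k=o(T)$. For every $\epsilon\in(0,1/4)$ there are $\delta$ and $M$ such that, for large $T$,
\[
\sup_{\theta\in\Theta}R_T(\pi_\delta,\widetilde\beta;\theta)\le(\mathbf 1_{k\ge2}+C\epsilon)\,\mu .
\]
\end{theorem}

\section{Conclusion}

We have determined how far the zero-regret guarantee of OMS can be sharpened in the two-sample IV model with at least two instruments, and shown that ETC falls short of this limit when $k\ll T^{1/3}$. Our proofs use Gaussian summary data with known variances, and they do not cover individual-level data with random instruments. For one instrument, we do not determine the exact order of the regret. We also leave open whether Explore-then-Greedy, combined with shrinkage, attains the optimal constant.

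\begin{thebibliography}{99}\small
\bibitem{Arm} T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.
\bibitem{ACE} A. Aznag, R. Cummings, and A. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.
\bibitem{Bek} P. Bekker. Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 1994.
\bibitem{Bic} P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.}, 1981.
\bibitem{CM} A. Carpentier and R. Munos. Finite time analysis of stratified sampling for Monte Carlo. \emph{NeurIPS}, 2011.
\bibitem{Cha} G. Chamberlain. Decision theory applied to an instrumental variables model. \emph{Econometrica}, 2007.
\bibitem{Elf} G. Elfving. Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 1952.
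\bibitem{FPVP} X. Fontaine, P. Perrault, M. Valko, and V. Perchet. Online A-optimal design and active linear regression. \emph{ICML}, 2021.
\bibitem{GL} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{GLC21} S. Gupta, Z. Lipton, and D. Childers. Efficient online estimation of causal effects by deciding what to observe. \emph{NeurIPS}, 2021.
\bibitem{GLC24} S. Gupta, Z. Lipton, and D. Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195, 2024.
\bibitem{HS} J. Hardwick and Q. Stout. Optimal allocation for estimating the mean of a bivariate polynomial. \emph{Sequential Analysis}, 1996.
\bibitem{Lev} B. Levit. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.}, 1980.
\bibitem{LS} J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.
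\bibitem{LL} E. Lieb and M. Loss. \emph{Analysis}, 2nd edition. AMS, 2001.
\bibitem{Lou} R. Loudon. One-dimensional hydrogen atom. \emph{Amer. J. Phys.}, 1959.
\bibitem{Mar} L. Mareis. Optimizing experimental design for causal effect estimation with partial measurements. arXiv:2606.26818, 2026.
\bibitem{Rek} K. Rekab. Asymptotic optimality of experimental designs in estimating a product of means. \emph{J. Appl. Math. Stochastic Anal.}, 1990.
\bibitem{YSK} T. Ye, J. Shao, and H. Kang. Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \emph{Ann. Statist.}, 2021.
\bibitem{Zhao} Q. Zhao, J. Wang, G. Hemani, J. Bowden, and D. Small. Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. \emph{Ann. Statist.}, 2020.
\end{thebibliography}

\appendix

\section{Properties of the eigenvalue}\label{app:eig}

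We use one standard fact \cite[Ch.~11]{LL}. If $W$ is continuous, vanishes at infinity, and has $\mu[W]>0$, then the supremum is attained by a strictly positive $\psi\in H^1\cap C^2$, and $(4/T)\psi''+W\psi=\mu[W]\psi$.

\begin{lemma}\label{lem:eig}
Suppose that $1\le k=o(T)$, and fix $\epsilon\in(0,1/4)$ and $M>0$.
\begin{itemize}
\item[(a)] $\mu=T^{-1/3}F(aT^{2/3})$. Also $F(\lambda)\sim\lambda^2\log^2(\lambda^{-3})/16$ as $\lambda\to0$, and $F(\lambda)\sim2\sqrt\lambda$ as $\lambda\to\infty$.
\item[(b)] $a\le L^2/T=o(\mu)$.
\item[(c)] $\mu[(1+\epsilon)U+MB]\le(1+C\epsilon+o(1))\mu$ and $\mu[\epsilon U+MB]\le(\epsilon+o(1))\mu$.
\item[(d)] $\mu[(1-\epsilon)U-MB]\ge(1-3\epsilon-o(1))\mu$. This remains true if $\psi$ is restricted to $C_c^\infty(-\eta,\eta)$, where $\eta=(a/\mu)^{1/4}\to0$.
\item[(e)] Let $W$ be a combination of $U$ and $B$ with positive coefficients, let $\psi$ attain $\mu[W]$, and put $h=-2\psi'/\psi$ and $\Gamma=\mu[W]-h^2/T$. Then $2h'=T(W-\Gamma)$ and $0\le\Gamma\le\min(W,\mu[W])$.
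\end{itemize}
\end{lemma}

\begin{proof}
(a) The identity follows by rescaling $x$ by $T^{1/3}$. The function $U_\lambda(x)=2(\sqrt{x^2+\lambda}-|x|)$ satisfies
\[
2\sqrt\lambda-2|x|\le U_\lambda(x)\le\min(2\sqrt\lambda,\lambda/|x|),\qquad
\int_{-x}^xU_\lambda=2\lambda\log\frac{x}{\sqrt\lambda}+O(\lambda)\quad(x\ge\sqrt\lambda).
\]
The first bounds give $F(\lambda)=2\sqrt\lambda-O(1)$. Now let $\lambda\to0$ and $I=3\lambda\log(1/\lambda)$. We have $\sup\psi^2\le\int|\psi\psi'|\le\|\psi'\|_2$. Splitting the integral at $|x|=1/\lambda$ gives
\[
F(\lambda)\le\lambda^2+\sup_t\{(1+o(1))It-4t^2\}=(1+o(1))I^2/16.
\]
Conversely, take $\psi=\sqrt t\exp(-t|x|)$ with $t=I/8$. On $|x|\le1/(\lambda\log^2\lambda)$ we have $\psi^2=(1-o(1))t$, and $U_\lambda$ has integral $(1-o(1))I$ there. Hence $F(\lambda)\ge(1-o(1))It-4t^2=(1-o(1))I^2/16$.

(b) Since $F$ is non-decreasing, (a) gives both $\mu\ge c\log^2T/T$ and
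\[
\mu T/k\ge c\min\{k\log^2(2+T/k^3),\sqrt{T/k}\}\to\infty .
\]

(c) The map $W\mapsto\mu[W]$ is convex and monotone. The bound on $\sup\psi^2$ gives $\mu[MB]\le T(M\int B)^2/16=M^2\pi^2a/16=o(\mu)$. Since $xU(x)$ increases on $x>0$ and $\mu[t^2U(t\,\cdot)]=t^2\mu$, we have $\mu[tU]\le t^2\mu$ for $t\ge1$, and $\mu[tU]\ge t^2\mu$ for $0<t\le1$. By convexity, the two quantities in (c) are at most
\[
(1-\epsilon)\mu\Big[\frac{1+\epsilon}{1-\epsilon}U\Big]+\epsilon\mu\Big[\frac{MB}\epsilon\Big]
\qquad\text{and}\qquad
\epsilon\mu+(1-\epsilon)\mu\Big[\frac{MB}{1-\epsilon}\Big].
\]

(d) Let $W=(1-\epsilon)U-MB$. Convexity gives $(1-\epsilon)^4\mu\le\mu[(1-\epsilon)^2U]\le(1-\epsilon)\mu[W]+o(\mu)$. To localize, choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and $|\chi_i'|\le C/\eta$, where $\chi_1$ is supported in $(-\eta,\eta)$ and equals $1$ on $[-\eta/2,\eta/2]$. Then $\sum_i\int((\chi_i\psi)')^2\le\int(\psi')^2+C/\eta^2$, and $W\le2a/\eta$ on the support of $\chi_2$. The restricted supremum $\mu_\eta[W]$ therefore satisfies
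\[
\mu[W]\le\max\{\mu_\eta[W],2a/\eta\}+C/(T\eta^2).
\]
Both $a/\eta$ and $1/(T\eta^2)$ are at most $\sqrt{a\mu}=o(\mu)$.

(e) The eigenvalue equation reads $2h'=h^2-T\mu[W]+TW$, which is the stated identity. If $h^2>T\mu[W]$ somewhere, then $2h'\ge h^2-T\mu[W]$ forces $h$ to blow up at a finite point, to the right if $h>0$ and to the left if $h<0$. This contradicts $\psi>0$. So $\Gamma\ge0$ and $h'$ is bounded. For $x\ne0$, we have $(h'\psi^2)'=TW'\psi^2/2$. Thus $h'\psi^2$ increases on $x<0$, decreases on $x>0$, and vanishes at infinity. Hence $h'\ge0$, that is, $\Gamma\le W$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

Let $n$ and $m=T-n$ be the final sample sizes, and let $S_X,S_Y$ be the final sums. Under any policy, the likelihood is proportional to
\begin{equation}\label{eq:lik}
\exp\{\ip{u}{rS_Y+sS_X}-mr^2/2-ns^2/2\}.
\end{equation}
Fix $\epsilon,\eta\in(0,1]$. We use a prior with independent components: $u$ is uniform on the unit sphere, $r$ has density $\psi^2$ with $\psi\in C_c^\infty(-\eta,\eta)$, and $s$ has density $\varphi^2$, where $\varphi\in C_c^\infty(1,1+\epsilon)$ depends only on $\epsilon$. In this appendix and the next, $\varrho,U,B$ are evaluated at $r$, and $\E$ includes the prior. Define
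\[
\sigma=\frac r\varrho,\quad p=1-\sigma^2=\frac a{\varrho^2},\quad g=\frac{s+\varrho}{s^2},\quad n_0=\frac{T\varrho}{s+\varrho},\quad z=\frac n{n_0},\quad\omega=1-\epsilon\,\frac{z-1}{z+1},
\]
and
\[
\Psi=p(z-2)+\epsilon\sigma^2\frac{(z-1)^2}{z+1},\qquad
H=\frac gT(S_Y-\sigma\omega S_X),\qquad
\mathcal L=\mathrm{Var}\big(\ip uH\mid r,s,\text{data}\big).
\]
The term $\Psi$ accounts for the allocation, and $\mathcal L$ is the information lost to the unknown $u$.

\begin{lemma}[Bayes regret]\label{lem:bayes}
Let $k\ge1$, and let $a$ in \eqref{eq:UB} be any number in $[1/T,1]$. For every policy and estimator,
\[
\E R_T\ge\E\Big[\frac U{s^3}+\frac{g\varrho}{s^2}\Psi+T\mathcal L\Big]-C\,\E[\epsilon U+B]-(1+\eta+\sqrt a)^2\,\frac4T\int(\psi')^2-\frac{C_\epsilon}T .
\]
\end{lemma}

\begin{proof}
Fix the data. Let $q$ be the posterior density of $(r,s)$, which is the square of a smooth compactly supported function. Consider the smooth vector field $v=(g/T)(1,-\sigma\omega)$ in $(r,s)$, with Jacobian $Dv$, and let $\mathcal S=\operatorname{div}(qv)/q$. Integration by parts gives
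\[
\E_q[(\widehat\beta-\beta)\mathcal S]=\E_q[v\cdot\nabla\beta],\qquad
\E_q\mathcal S^2=-\E_q[v\cdot\nabla\mathcal S]=\E_q\big[\operatorname{tr}((Dv)^2)-v^\top(\nabla^2\log q)v\big].
\]
Averaging \eqref{eq:lik} over $u$ and differentiating twice,
\[
-v^\top(\nabla^2\log q)v=mv_1^2+nv_2^2-\mathcal L-v_1^2(\log\psi^2)''-v_2^2(\log\varphi^2)''.
\]
All terms are integrable because $\psi^2(\log\psi^2)''=(\psi^2)''-4(\psi')^2$, and likewise for $\varphi$. We insert these identities into $(\widehat\beta-\beta)^2\ge2(\widehat\beta-\beta)\mathcal S-\mathcal S^2$, multiply by $T$, and average over the data. Apart from $T\mathcal L$, there are three kinds of terms.

\emph{Main term.} Using $\beta=r/s$ and $m=T-n$,
\[
T\big[2v\cdot\nabla\beta-mv_1^2-nv_2^2\big]=g^2+\frac{g\varrho}{s^2}\Big[p(z-2)+\sigma^2\{2\omega-2+z(1-\omega^2)\}\Big].
\]
The expression in braces equals $\epsilon\frac{(z-1)^2}{z+1}\big(2-\frac{\epsilon z}{z+1}\big)$, so the bracket is at least $\Psi$. Also $g^2\ge V_*+U/s^3$.

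\emph{Trace term.} We have $\sigma'=a/\varrho^3$, $|\partial_r\omega|\le\epsilon/\varrho$, and $|\partial_s\omega|\le1$. Thus $T|\partial_rv_2|\le C(1+a/\varrho^3+\epsilon/\varrho)$, and the other three entries of $Dv$ are $O(1/T)$. The entry $\partial_rv_2$ enters the trace only through $2\,\partial_sv_1\,\partial_rv_2$. Hence $T|\operatorname{tr}((Dv)^2)|\le C(1/T+B+\epsilon U)$.

\emph{Prior terms.} Since $|v_2|\le C/T$, the term with $\varphi$ costs at most $C_\epsilon/T$. Since $v_1$ does not depend on the data, the term with $\psi$ costs, for each $s$,
\[
\frac1T\int g^2\{4(\psi')^2-(\psi^2)''\}\,dr\le\frac4T\int g^2(\psi')^2\,dr .
\]
The inequality holds because $g^2$ is convex in $r$. Finally, $g\le1+\eta+\sqrt a$.
\end{proof}

The next lemma is a standard bound for the von Mises--Fisher distribution. We write $P_w$ for the projection onto the orthogonal complement of $w$.

\begin{lemma}\label{lem:vmf}
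Let $k\ge2$ and $w\ne0$, and let $u$ have density proportional to $\exp\ip uw$ on the unit sphere. Then $\mathrm{Var}\ip uH\ge\|P_wH\|^2/(\|w\|+k)$ for every vector $H$.
\end{lemma}

\begin{proof}
Take $w$ along the first axis. By symmetry, the covariance of $u$ is diagonal, and its last $k-1$ entries equal $t=\E u_2^2$. The rotation generator $u_1\partial_2-u_2\partial_1$, applied to $u_1u_2\exp(\|w\|u_1)$, integrates to zero. Therefore $1-kt=\E[u_1^2-u_2^2]=\|w\|\,\E[u_1u_2^2]\le\|w\|t$.
\end{proof}

\begin{lemma}[Cost of the unknown direction]\label{lem:lost}
Suppose that $2\le k=o(T)$, $a=(k-1)/T$, and $\eta\to0$, and fix $\epsilon$. There is a constant $M$ such that, for large $T$, every policy, and all $|r|\le\eta$ and $s\in[1,2]$,
\[
\E\Big[\frac{g\varrho}{s^2}\Psi+T\mathcal L\ \Big|\ r,s\Big]\ge-2\epsilon U-4MB .
\]
\end{lemma}

\begin{proof}
Condition on $(r,s)$. Generate an infinite i.i.d.\ sequence from each source, of which the policy sees initial segments. Let $Z_j^X,Z_j^Y$ be the centered partial sums. Reveal further exposure samples, if needed, to reach $n'=\max(n,\lceil n_0/2\rceil)$ of them, with sum $S_X'$. Let $\mathcal L'$ be the conditional variance of $\ip uH$ given the enlarged data, with $H$ unchanged. By the law of total variance, $\E\mathcal L\ge\E\mathcal L'$. Lemma~\ref{lem:vmf} applies to $\mathcal L'$ with $w=rS_Y+sS_X'$. Define
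\[
\Phi=\frac1p\Big(\Psi+\frac{s^2}{g\varrho}T\mathcal L'\Big)\ge-2 .
\]
We claim that $\liminf\E\Phi\ge0$ along any sequence of horizons, policies, and values $(r,s)$ with $T\varrho^2\to\infty$.

Since $\sqrt a\le\varrho\to0$ and $n_0\asymp T\varrho$, we have $k=o(n_0)$ and $n_0=o(T)$. By Doob's inequality,
\[
\max_{j\le2n_0}\big(\|Z_j^X\|+\|Z_T^Y-Z_{T-j}^Y\|\big)=O_p(\sqrt{kn_0})=o_p(\sqrt{kT}).
\]
Also $|r|\,\|Z^Y_T\|=o_p(\sqrt{kn_0})$ and $mr^2=o(n_0)$. On the event $z\le2$, it follows that
\[
w=(n's^2+mr^2)u+O_p(\sqrt{kn_0}),\qquad \frac TgH=Z_T^Y+O(n_0)\,u+o_p(\sqrt{kT}).
\]
Thus $\|w\|+k=n's^2(1+o_p(1))$, and the angle between $w$ and $u$ is $O_p(\sqrt{k/n_0})=o_p(1)$. Consequently $(T/g)P_wH=P_uZ_T^Y+o_p(\sqrt{kT})$. The variable $Q=\|P_uZ_T^Y\|^2/((k-1)T)$ has law $\chi^2_{k-1}/(k-1)$, whatever the policy. Using Lemma~\ref{lem:vmf}, $n_0=T\varrho/(s^2g)$, and $gs\ge1$, we obtain
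\begin{equation}\label{eq:Phi}
\Phi\ge z-2+\mathbf 1_{z\le2}\frac{Q-o_p(1)}{\max(z,1/2)}+\frac{\epsilon\sigma^2}p\,\frac{(z-1)^2}{z+1}.
\end{equation}

By passing to subsequences, it suffices to treat two cases. If $k\to\infty$, then $Q\to1$ in probability, and the first three terms in \eqref{eq:Phi} sum to at least $-o_p(1)$. If $k$ is constant, then $p\to0$. On $|z-1|>p^{1/4}$ the last term tends to infinity, and otherwise the first three terms sum to $Q-1-o_p(1)$. In both cases, $(Q-1-\Phi)_+\to0$ in probability. This variable is at most $Q+1$, which is uniformly integrable. Since $\E Q=1$, the claim follows.

By the claim, there is $M$ such that $\E\Phi\ge-\epsilon$ whenever $T\ge M$ and $\sqrt T\varrho\ge M$. For large $T$, the multiplier $g\varrho p/s^2$ is at most $2a/\varrho\le2U$. If $\sqrt T\varrho<M$, it is at most $2MB$, and we use $\Phi\ge-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
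Let $k\ge2$, fix a small $\epsilon$, and take $\eta$ from Lemma~\ref{lem:eig}(d). On the support of the prior, $s^{-3}\ge1-3\epsilon$. Lemmas~\ref{lem:bayes} and~\ref{lem:lost} give a constant $M'$ such that, for large $T$ and every admissible $\psi$,
\[
R^*(T,k)\ge(1+\eta+\sqrt a)^2\Big[\int\{(1-C\epsilon)U-M'B\}\psi^2-\frac4T\int(\psi')^2\Big]-\frac{C_\epsilon}T .
\]
By Lemma~\ref{lem:eig}(b,d), the supremum over $\psi$ is at least $(1-C\epsilon-o(1))\mu$. Now let $\epsilon\to0$.

For $k=1$, apply Lemma~\ref{lem:bayes} with $\epsilon=\eta=1$ and a fixed $\psi$ supported in $(1/4,1/2)$. Then $U$, $B$, and $p$ are $O(1/T)$, while $\Psi\ge-2p$ and $\mathcal L\ge0$.
\end{proof}

\section{Proof for Explore-then-Commit}\label{app:etc}

\begin{proof}[Proof of Theorem~\ref{thm:etc}]
Apply Lemma~\ref{lem:bayes} with $a=1/T$ and $\epsilon=\eta=1$, and drop $\mathcal L$. Since $U$, $B$, and $\varrho p$ are $O(T^{-1/2})$,
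\begin{equation}\label{eq:etc}
\E R_T\ge c\int f\psi^2-\frac CT\int(\psi')^2-\frac C{\sqrt T},\qquad f(r):=\varrho\sigma^2\,\E\Big[\frac{(z-1)^2}{z+1}\ \Big|\ r\Big].
\end{equation}
Let $\gamma=T^{-1/3}$. For $r\asymp\gamma$ we have $\sigma\to1$ and $n_0\sim Tr/s$. We show that $\int_0^{18\gamma}f\ge c\gamma^2$.

If $n_e\ge2T^{2/3}$, then $z\ge2$ for $r\in[\gamma/4,\gamma/2]$, so $f\ge c\gamma$ there. Otherwise, take $r\in[\gamma,2\gamma]$ and compare $r$ with $9r$, for the same $(s,u)$. The laws of the exploration data have Kullback--Leibler divergence $32n_er^2\le256$. The Bretagnolle--Huber inequality $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ applies to $A=\{n\ge3n_0(r)\}$. On $A$ we have $z\ge3$ at $r$, and on $A^c$ we have $z\le1/2$ at $9r$. Hence $f(r)+f(9r)\ge c\gamma$, and the integral bound follows.

For $K\ge36$, take $\psi(r)=(K\gamma)^{-1/2}\psi_0(r/(K\gamma))$, where $\psi_0\in C_c^\infty(-1,1)$ is fixed, has unit norm, and is positive on $[-1/2,1/2]$. The right side of \eqref{eq:etc} is at least $c\gamma/K-C\gamma/K^2-C/\sqrt T$. Taking $K$ to be a large constant completes the proof.
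\end{proof}

\section{Proof of the upper bound}\label{app:upper}

Call an event \emph{negligible} if its probability is smaller than every power of $T$, uniformly over $\Theta$. For a deterministic $x$, we write $\Xi=O_*(x)$ if $(\E|\Xi|^j)^{1/j}\le C_jx$ for each $j$, uniformly over $\Theta$, once $T$ is large. The constants $C_j$ do not depend on $\delta$. These bounds are preserved under products and conditional expectations. The clipped estimator and the explicit terms in \eqref{eq:Xi} below have moments polynomial in $T$, so the expansions need only be verified outside negligible events.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
By Gaussian concentration, $|\widehat r-|r||\le\delta$ except with the negligible probability $\exp(-L^2/2)$. Condition on such a pilot. Since $T/T'=1+O(L^2/(\delta^2T))$, it suffices to prove the claims with $T'$ in place of $T$, and we drop the prime. Now $m_1\ge T/4$ is deterministic, and $\tau:=1-m_1/T$ satisfies $c\delta\le\tau\le|r|+3\delta$. Put
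\[
\rho_0=\varrho(\beta),\qquad\nu=T\rho_0,\qquad y=\bar Y_1-ru,\qquad e=\bar Y_1/\rho,\qquad e_u=\ip eu .
\]
Note that $\|e\|\le1$, $\|y\|=O_*(\sqrt a)$, $\sqrt T\le\nu\le2T$, and $L^2=o(\nu)$. Let $\E_1$ denote expectation given $\bar Y_1$.

\paragraph{The stopping time.}
The noncentral chi-square variable $m_1\|\bar Y_1\|^2$ has mean of order $T\rho_0^2$. It falls below half its mean with probability at most $\exp(-cT\rho_0^2)$. Since $\rho\ge T^{-1/2}$ always, we get $\rho=O_*(\rho_0)$ and $1/\rho=O_*(1/\rho_0)$. Outside a negligible event, $\rho\le|r|+o(1)$ and $L^2=o(T\rho)$. For the latter, use $T\rho\ge\sqrt T$ if $k\le T^{1/4}$, and the tail bound otherwise.

Let $Z_j=S_j-jsu$. By Gaussian concentration and a union bound, outside a negligible event and for all $j\le2T\rho$,
\[
\|Z_j\|\le CL\sqrt{T\rho}=o(T\rho),\qquad A_j-A_{j-1}=2\ip{S_{j-1}}{X_j}+\|X_j\|^2-k\le CLT\rho .
\]
Then $A_j=j^2s^2+o(T^2\rho^2)$, so the boundary is first crossed at $n_*+o(T\rho)$, where
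\[
n_*=\frac{T\rho}{s+\rho},\qquad m_*=T-n_*,\qquad b_*=\rho m_*=sn_* .
\]
The cap $T-m_1$ exceeds $n_*$ by at least $c\delta T$ and is not reached. The clipping is also inactive, since $\bar Y=ru+o(1)$ and $nS_n/A_n=u/s+o(1)$ outside a negligible event. With $m=T-n$ and $b=\rho m$, the bound on the increments gives $\sqrt{A_n}=b+O(L)$.

Define $\zeta=\ip u{Z_n}$, $D=\|Z_n\|^2-kn$, and the reflection $\widetilde Z=Z_n-2\zeta u$. By Doob's inequality, $D=O_*(\sqrt k\nu)$, $\|Z_n\|=O_*(\sqrt{k\nu})$, and $\ip w{Z_n}=O_*(\sqrt\nu)$ for each unit vector $w$ determined by $\bar Y_1$. From $A_n=(ns+\zeta)^2+D-\zeta^2$ we get
\begin{equation}\label{eq:n}
ns+\zeta=b+O_*(L),\qquad n=n_*-\frac\zeta{s+\rho}+O_*(L),\qquad\frac{m_*}m=1-\frac\zeta{sT}+O_*\Big(\frac LT\Big).
\end{equation}

\paragraph{Expansion of the error.}
Let $Z'$ be the centered sum of the $m_2=m-m_1\le\tau T$ samples in Step 4. Given the earlier data, $Z'\sim\N(0,m_2I_k)$. Put $\xi_1=m_1\ip uy$, $\xi=\xi_1+\ip u{Z'}$, and $P=Z'-m_2y$, so that $\bar Y=\bar Y_1+P/m$. Direct computation gives
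\[
\frac{nS_n}{A_n}-\frac us=\frac J{sb},\qquad J:=\frac b{A_n}\big(ns\widetilde Z-Du\big),\qquad sm\Delta=\xi+\ip eJ+\frac{\ip PJ}b .
\]
By \eqref{eq:n}, $bns/A_n=1-\zeta/b_*+O_*(L/\nu)$. Both $b/A_n$ and $1/b$ equal $(1+O_*(\nu^{-1/2}))/b_*$. Also $\ip Pu=O_*(\sqrt{\tau T})$ and $\ip P{\widetilde Z}=O_*(\sqrt{\tau kT\nu})$. Therefore
\[
\ip eJ=G-\frac{\zeta G+e_uD}{b_*}+O_*\Big(\frac L{\sqrt\nu}\Big),\qquad
\frac{\ip PJ}b=K+O_*\Big(\frac{\sqrt{\tau kT}}\nu+\sqrt a\Big),
\]
where
\[
G=\ip e{\widetilde Z}=O_*(\sqrt\nu),\qquad K=\frac{\ip{Z'-(m_*-m_1)y}{\widetilde Z}}{b_*}=O_*\big(\sqrt{\tau k/\rho_0}\big).
\]
The error $\sqrt a$ comes from replacing $m_2$ by $m_*-m_1$, and it is $O(L/\sqrt\nu)$. Multiplying by $m_*/m$ gives
\begin{equation}\label{eq:Xi}
\Xi:=sm_*\Delta=\xi+G+K+N+O_*\Big(\frac L{\sqrt\nu}+\frac{\sqrt{\tau kT}}\nu\Big),
\end{equation}
where
\[
N=-\frac{\zeta G+e_uD}{b_*}-\frac{\zeta(\xi+G)}{sT}=O_*(\sqrt k).
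\]
In particular $\Xi=O_*(\sqrt T)$, which proves the fourth-moment bound. Squaring,
\begin{equation}\label{eq:sq}
\Xi^2=(\xi+G)^2+2(\xi+G)(K+N)+O_*(\mathcal E),\qquad\mathcal E:=\frac{\sqrt\tau\,k}{\rho_0}+\frac L{\sqrt{\rho_0}}+L^2 .
\end{equation}

\paragraph{Conditional moments.}
Let $M_i(j)=\ip{w_i}{Z_j}$, where the $w_i$ are determined by $\bar Y_1$ and have norm at most one. The following are martingales in $j$:
\begin{gather*}
M_1,\qquad M_1M_2-j\ip{w_1}{w_2},\qquad M_1(\|Z_j\|^2-kj)-2jM_1,\\
M_1M_2M_3-j\big(\ip{w_1}{w_2}M_3+\ip{w_1}{w_3}M_2+\ip{w_2}{w_3}M_1\big).
\end{gather*}
We stop them at the bounded time $n$. By \eqref{eq:n}, $\E_1n=n_*+O_*(L)$ and $\E_1[nM_i]=\E_1[(n-n_*)M_i]=O_*(\nu)$. Hence $\E_1[M_1M_2M_3]$, $\E_1[M_1D]$, and $\E_1[m_2\zeta]$ are all $O_*(\nu)$. Also $\E_1D=0$ and $\E_1[\zeta G]=-e_u\E_1n$. Integrating out $Z'$ first, we obtain
\begin{align*}
\E_1(\xi+G)^2&=\xi_1^2-m_1+m_*+\|e\|^2n_*+O_*(L),\\
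\E_1[(\xi+G)K]&=-(m_*-m_1)\ip ye/s+O_*(L),\\
\E_1[(\xi+G)N]&=\xi_1e_u(1+2n_*/T)/s+O_*(L).
\end{align*}
Here we used $\sqrt a\le\rho_0$ and $\nu\ge\sqrt T$ to bound the errors.

\paragraph{Averaging over the first block.}
We have $Ts^2\Delta^2=(1+\rho/s)^2\,\Xi^2/T$. Gaussian integration by parts in $\bar Y_1$ gives, for scalar $f$ and vector-valued $\mathbf f$,
\[
\E[\xi_1f]=\E\,\partial_uf,\qquad\E[(\xi_1^2-m_1)f]=\E\,\partial_u^2f,\qquad\E\ip y{\mathbf f}=\E[\operatorname{div}\mathbf f]/m_1 .
\]
The derivatives we need are
\[
\nabla\rho=e,\qquad\partial_ue_u=\frac{\|P_uy\|^2+1/T}{\rho^3}=O_*(a/\rho_0^3),\qquad0\le\operatorname{div}e\le k/\rho .
\]
Moreover, $m_*-m_1=O_*(\tau T)$ and $|\partial m_*/\partial\rho|\le T$. After multiplication by $(1+\rho/s)^2$, the terms containing $\xi_1^2-m_1$ and $\xi_1e_u$ thus have expectation $O(1+a/\rho_0^3)$. The term containing $\ip ye$ has expectation $O(1+\tau k/\rho_0)$. With $q=\|\bar Y_1\|$, the remaining term is
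\[
\Big(1+\frac\rho s\Big)^2\frac{m_*+\|e\|^2n_*}T=\Big(1+\frac qs\Big)^2+\frac{(\rho-q)^2}{s\rho},
\]
and $(\rho-q)^2/\rho\le1/(T^2\rho^3)=O_*(B(\beta))$. Since $\E q^2=r^2+k/m_1$, \eqref{eq:sq} yields
\begin{equation}\label{eq:risk}
s^2(\bar V-V_*)=\frac2s(\E q-|r|)+O\big(B(\beta)+\mathcal E/T\big).
\end{equation}

By Jensen's inequality, $\E q\ge|r|$. If $k=1$, then $\E q-|r|\le2\E(|y|-|r|)_+\le CB(\beta)$. If $k\ge2$, put $a_1=a/(1-\tau)$ and $f(x)=\sqrt{x^2+a_1}$. Jensen's inequality in the coordinates orthogonal to $u$ gives $\E q\le\E f(r+\ip uy)$. We have $f''=a_1/f^3$ and $f(r)/f(r+t)\le1+|t|/\sqrt{a_1}$, so Taylor's theorem gives $\E q\le f(r)+Ca/(T\rho_0^3)$. By concavity of the square root and $s\ge1$,
\[
\frac2s(f(r)-|r|)\le\frac{U(\beta)}{1-\tau}\le(1+4\tau)U(\beta).
\]
Finally, $\tau\le3\delta+2\rho_0$ and the AM--GM inequality give
\[
\tau U(\beta)+\mathcal E/T\le C\sqrt\delta\,U(\beta)+C_\delta L^2/T .
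\]
With \eqref{eq:risk}, this proves the main inequality and $\bar V=V_*+o(1)$.

\paragraph{Bias.}
Since $\E_1G=\E_1K=0$, \eqref{eq:Xi} gives $\E_1\Xi=\xi_1+O_*(L)$. Hence $sT\,\E\Delta=\E[(1+\rho/s)\xi_1]+O(L)=\E e_u/s+O(L)=O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $h$ and $\Gamma$ be as in Lemma~\ref{lem:eig}(e), so that $\widetilde\beta=\widehat\beta-h(\widehat\beta)/T$. Expanding the square and using $2h'=T(W-\Gamma)$,
\begin{equation}\label{eq:shrink}
R_T=\bar V-V_*-2h(\beta)\E\Delta-T\,\E\Big[\Delta^2\int_0^1(W-\Gamma)(\beta+t\Delta)\,dt\Big]+\mu[W]-\E\Gamma(\widehat\beta).
\end{equation}
We bound the terms uniformly over $\Theta$, using Proposition~\ref{prop:exp} and Lemma~\ref{lem:eig}.

\emph{Bias term.} Since $|h|\le\sqrt{T\mu[W]}\le C\sqrt{T\mu}$, we have $|h(\beta)\E\Delta|\le C\sqrt{\mu L^2/T}=o(\mu)$.

\emph{Terms with $\Gamma$.} We have $|\Gamma'|\le|h|\sup W\le C_M\sqrt{T\mu a}$. Replacing each argument of $\Gamma$ by $\beta$ therefore costs $O(\sqrt{\mu a})=o(\mu)$, and leaves $(\bar V-1)\Gamma(\beta)$. Since $\bar V-1\le3|\beta|+o(1)$ and $|\beta|W(\beta)\le C_Ma$, the bounds $0\le\Gamma\le\min(W,\mu[W])$ show that this is at most $o(\mu)$.

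\emph{Terms with $W$.} Both $U$ and $B$ decrease in $|x|$, and their logarithmic derivatives are bounded by $2/\varrho(x)$. So moving from $\beta$ to $\beta+t\Delta$ multiplies each by at least $\exp(-2|\Delta|/\varrho(\beta))$. Using the moment bounds on $\Delta$, together with $\bar V\ge1/5$ and $\sqrt T\varrho\ge1$, we get for $t\in[0,1]$
\[
T\,\E[\Delta^2U(\beta+t\Delta)]\ge\bar VU(\beta)-CB(\beta),\qquad T\,\E[\Delta^2B(\beta+t\Delta)]\ge cB(\beta).
\]

Insert these bounds into \eqref{eq:shrink} and use $s^2\bar V\ge1-o(1)$:
\[
R_T\le\mu[W]+\big(C\sqrt\delta-\epsilon+o(1)\big)\frac{U(\beta)}{s^2}+(C-cM)B(\beta)+o(\mu).
\]
Choose $\delta$ with $C\sqrt\delta\le\epsilon/2$, and $M\ge C/c$. Then $R_T\le\mu[W]+o(\mu)$, and Lemma~\ref{lem:eig}(c) completes the proof.
\end{proof}

\end{document}
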